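\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\st}{\,s.t.}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\sigp}[1]{\Sigma^{\text P}_{#1}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\U}{{\mathcal{U}}}

\begin{document}

\title{Interval Uncertainty in Bilevel Optimization: A Classification of Linear and Finite-Domain Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Buchheim, Henke, and Hommelsheim showed that interval uncertainty in
  the follower's objective can make a bilevel problem $\sigp2$-hard. We
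  determine which types of follower's constraints have this effect.
  The constraints are taken from a fixed finite language of bounded
  mixed-integer linear relations, and the leader's binary variables
  activate equations between follower's variables. Unless the language
  satisfies a restrictive product condition, called separability, the
  robust problem is $\sigp2$-hard and evaluating its objective is
  NP-hard. For languages of polytopes and for languages over any finite
  set of rationals, this is best possible: separability is decidable
  and allows evaluation in polynomial time. For all other languages of
  polytopes, the robust problem is strongly $\sigp2$-complete. For all
  other languages over a finite domain, it is $\sigp2$-complete or
  $\sigp3$-complete.
\end{abstract}

\section{Introduction}

In a bilevel problem, a \emph{leader} commits to a decision and a
\emph{follower} reacts by solving an optimization problem of his own.
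The leader can predict this reaction only if she knows his objective.
If she merely knows a range for each coefficient, the robust approach
lets an \emph{adversary} select the coefficients that hurt her most.
An introduction to models of this kind is given in~\cite{bls}.

We consider the robust problem introduced by Buchheim, Henke, and
Hommelsheim~\cite{bhh},
\begin{equation}\label{R}\tag{R}
\begin{aligned}
  \max_x~ & \min_{c\in\U}~d^\top y_c\\
  \st~ & x\in\{0,1\}^p\\
  & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\}\;,
\end{aligned}
\end{equation}
where $\U=[c_1^-,c_1^+]\times\dots\times[c_n^-,c_n^+]$, all data are
rational, and every $Y(x)\subseteq\R^n$ is assumed to be non-empty.
Fixing~$x$ and writing $Y=Y(x)$ gives the adversary's problem
\begin{equation}\label{A}\tag{A}
  \min_{c\in\U}~d^\top y_c\qquad\st~~y_c\in\arg\max\,\{c^\top y\mid y\in Y\}\;,
\end{equation}
and fixing~$c$ as well gives the follower's problem
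\begin{equation}\label{F}\tag{F}
  \max\,\{c^\top y\mid y\in Y\}\;.
\end{equation}
The follower breaks ties either in favor of the leader
(\emph{optimistic} setting) or against her (\emph{pessimistic}
setting). All our results hold in both settings. Completeness
statements refer to deciding whether the value of~\eqref{R} is at
least, or the value of~\eqref{A} at most, a given number.

Three kinds of behavior appear in~\cite{bhh}. If the follower solves a
linear program and~$\U$ is replaced by a list of scenarios,
then~\eqref{A} is tractable and~\eqref{R} is NP-easy, i.e., solvable in
polynomial time with an NP oracle. With intervals, \eqref{A}~can be
NP-hard and~\eqref{R} can be $\sigp2$-hard. With binary follower's
variables, \eqref{R}~can be $\sigp3$-hard. Both hardness proofs encode
an arbitrary Boolean formula in the follower's constraints. We ask how
far these constraints can be restricted before intervals cease to be
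harder than scenarios.

To make this precise, let a \emph{relation} be a non-empty finite union
of rational polytopes in some~$\R^k$, and let a
\emph{language}~$\Gamma$ be a fixed finite set of relations. We
call~$\Gamma$ \emph{linear} if all its relations are polytopes. We call
it a \emph{finite-domain} language if all entries of its relations lie
in a finite set $D\subset\mathbb Q$; in this case, $D$~itself is
included in~$\Gamma$ as a unary relation. A \emph{$\Gamma$-system}
consists of constraints $(y_{i_1},\dots,y_{i_k})\in Q$
with~$Q\in\Gamma$ and of equations $y_i=y_j$, where every variable
occurs in a constraint of the first kind. In an instance of~\eqref{R}
\emph{over~$\Gamma$}, the set~$Y(x)$ is given by a $\Gamma$-system
together with additional equations $y_i=y_j$, each of which is labeled
by a leader's variable~$x_k$ and is active only if~$x_k=1$. Such an
equation can be written as $|y_i-y_j|\le M(1-x_k)$, so linear languages
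yield special cases of the model in~\cite{bhh}. Our upper bounds only
use that a $\Gamma$-system for~$Y(x)$ can be computed efficiently
from~$x$.

The answer depends on a geometric property of~$\Gamma$ that we call
\emph{separability}. Roughly speaking, the follower's variables must
always split into independent groups, in each of which any one variable
determines the others. We show that \emph{every} non-separable language
makes~\eqref{A} NP-hard and~\eqref{R} $\sigp2$-hard
(Theorem~\ref{thm:hard}). For linear and for finite-domain languages,
we obtain a complete classification
(Theorems~\ref{thm:linear}, \ref{thm:algorithm},
and~\ref{thm:finite}):
\begin{center}
\begin{tabular}{l|lll}
  $\Gamma$ & \eqref{F} & \eqref{A} & \eqref{R}\\\hline
  separable & polynomial & polynomial & NP-easy\\
  non-separable, either & polynomial & NP-complete & $\sigp2$-complete\\
  \phantom{non-separable,} or & NP-hard & $\sigp2$-complete & $\sigp3$-complete
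\end{tabular}
\end{center}
The last row is needed only for finite domains. For these two classes
of languages, the three behaviors found in~\cite{bhh} are thus the only
ones, and it is decidable whether a given language is separable.

Apart from~\cite{bhh}, the closest results concern particular
followers, who solve a continuous knapsack problem~\cite{knapsack} or a
selection problem~\cite{selection}. Their tractable cases rely on the
follower having a single constraint besides bounds, whereas we restrict
the types of constraints and allow them to be combined freely. Other
recent work restricts the number of leader's variables~\cite{sc}, maps
the complexity of robust linear and integer programs~\cite{pkgh}, or
develops general frameworks for completeness in the polynomial
hierarchy~\cite{gw,gow}. Classification by languages goes back to
Schaefer~\cite{schaefer}. It is known for the single-level
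problem~\eqref{F}, both in the Boolean case~\cite{jonsson} and over all
finite domains~\cite{ko,kkr,bulatov,zhuk}. We use the latter results
only to distinguish the last two rows of the table. In the Boolean
case, separability amounts to the ``product type'' known from counting
problems~\cite{dgj}. We are not aware of an earlier classification
of~\eqref{A} or~\eqref{R} by languages.

\section{Separability}

Let $Y\subseteq\R^n$ be a relation. All vertices of~$\conv Y$ belong
to~$Y$, and in both settings the follower's response can be taken to be
such a vertex. Our three problems therefore depend only on the convex
hulls of the feasible sets. We call~$Y$ \emph{separable} if its
coordinates can be partitioned into \emph{blocks}~$B$ such that
\begin{itemize}
\item[(S1)] $\conv Y=\prod_B P_B$ for polytopes $P_B\subseteq\R^B$, and
\item[(S2)] if $y\in Y$ agrees with a vertex~$w$ of~$P_B$ in one
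  coordinate of~$B$, then $y_B=w$.
\end{itemize}
A language~$\Gamma$ is \emph{separable} if all non-empty solution sets
of $\Gamma$-systems are separable.

For $D=\{0,1\}$, this means that all relations are described by
conditions $y_i=y_j$, $y_i=1-y_j$, $y_i=0$, and $y_i=1$. Larger domains
allow more. Let $D=\{0,1,2\}$ and consider the constraints $y_i=1$ and
``$y_i=y_j=1$ implies $y_k=1$''. In any system, some variables are
forced to~$1$ by propagation, and all others can be chosen freely
from~$\{0,2\}$. The convex hull is a box, so this language is
separable. If the roles of the values~$1$ and~$2$ are exchanged, the
implication is no longer separable: by~(S2) all its blocks would be
singletons, but the corner $(2,2,0)$ is missing.

Our lower bound rests on the fact that non-separability can always be
detected at a single edge.

\begin{lemma}\label{lem:edge}
  If $Y$ is not separable, then there are an edge $[v,v']$
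  of~$\conv Y$, coordinates~$s$ and~$t$ in both of which $v$ and $v'$
  differ, and a point $y\in Y$ with $y_t=v_t$ and $y_s\ne v_s$.
\end{lemma}

\begin{proof}
  Suppose that no such configuration exists, and let $P=\conv Y$.
  Constant coordinates can be made singleton blocks, so we may assume
  that there are none. The \emph{support} of an edge is the set of
  coordinates in which its endpoints differ.

  Two edges $[v,v']$ and $[v,v'']$ have equal or disjoint supports.
  Otherwise, up to symmetry, some~$s$ lies in both supports and
  some~$t$ only in the first, and $y=v''$ gives a forbidden
  configuration. The edge directions at~$v$ generate the pointed cone
  $K_v=\cone(P-v)$. Hence their supports partition the coordinates,
  and~$K_v$ is a product of cones with respect to this partition.

  Let $[v,v']$ be an edge with support~$B$, and let~$\rho$ be the
  projection deleting the coordinates in~$B$. As $\rho(v)=\rho(v')$, we
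  have $\rho(K_v)=\rho(K_{v'})$. By the product structure, the extreme
  rays of this cone are the edge directions at~$v$ with support
  different from~$B$, and the same holds for~$v'$. So $v$ and~$v'$
  induce the same partition. Since the graph of~$P$ is connected, all
  vertices do. Now (S1) follows from $P=\bigcap_v(v+K_v)$. Finally,
  every vertex of~$P_B$ extends to a vertex of~$P$, which lies on an
  edge with support~$B$. Our assumption on this edge gives~(S2).
\end{proof}

The following upper bounds will be used for both classes of languages.

\begin{lemma}\label{lem:upper}
  Let $\Gamma$ be any language.
  \begin{itemize}
  \item[(a)] Problem~\eqref{A} belongs to~$\sigp2$ and~\eqref{R}
    to~$\sigp3$. If~\eqref{F} is solvable in polynomial time,
    then~\eqref{A} belongs to NP and~\eqref{R} to~$\sigp2$.
  \item[(b)] Suppose that for every feasible $\Gamma$-system one can
    compute in polynomial time a partition of the coordinates and
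    finite sets~$W_B$ with $\conv Y=\prod_B\conv W_B$. Then~\eqref{F}
    and~\eqref{A} are solvable in polynomial time and~\eqref{R} is
    NP-easy.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) The vertices of~$\conv Y$ have polynomial encoding length. The
  vectors $c\in\U$ with a given set of optimal vertices are thus
  described by equations and (partly strict) inequalities, each of
  polynomial encoding length. Hence some worst-case~$c$ has polynomial
  encoding length. Given~$c$, the response is found by
  solving~\eqref{F} for $Mc\pm d$ with a large number~$M$. It remains to
  note that~\eqref{F} is always NP-easy.

  (b) The claim for~\eqref{F} is clear. As~$\U$ is a box,
  \eqref{A}~decomposes over the blocks. For each $w\in W_B$, we test by
  linear programming whether some admissible~$c_B$ satisfies
  $c_B^\top w\ge c_B^\top w'$ for all $w'\in W_B$. In the optimistic
  setting, we require strict inequality whenever
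  $d_B^\top w'>d_B^\top w$. The block contributes the least value
  $d_B^\top w$ among the points passing the test. Consequently, $x$~is
  a certificate for the decision version of~\eqref{R}.
\end{proof}

\section{Non-separable languages}

For a relation~$Y$ and a rational vector~$g$, we call
$Y^g=\arg\max\{g^\top y\mid y\in Y\}$ a \emph{face} of~$Y$. A relation
is \emph{definable} over~$\Gamma$ if it is a coordinate projection of a
face of the solution set of a $\Gamma$-system. Using sets of optimal
solutions as new constraints is a standard device in valued constraint
satisfaction~\cite{ko,fz}. It is compatible with interval uncertainty.

\begin{lemma}\label{lem:define}
  Faces and projections of definable relations are definable, and so
  are non-empty solution sets of systems of definable relations.
  If~$\Delta$ is a language of relations definable over~$\Gamma$,
  then~\eqref{F}, \eqref{A}, and~\eqref{R} over~$\Delta$ reduce in
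  polynomial time to the same problems over~$\Gamma$.
\end{lemma}

\begin{proof}
  Consider a system of definable relations with solution
  set~$Y\neq\emptyset$. Replace each constraint by a copy of its
  defining system, with fresh auxiliary variables. Let~$\hat Y$ be the
  new solution set and~$g$ the sum of the defining objectives.
  As~$Y\ne\emptyset$, all summands can be maximized simultaneously, so
  that~$\hat Y^g$ projects onto~$Y$.

  The set~$\hat Y$ is a union of polytopes whose vertices have
  polynomial encoding length. Each such vertex either maximizes~$g$ or
  misses the maximum by at least~$2^{-L}$, for a polynomially
  bounded~$L$. Extend~$c$ and~$d$ by zeros. We can then compute a
  number~$M$, independent of~$x$ and of~$c\in\U$, such that the
  maximizers of $c+Mg$ over~$\hat Y$ are exactly the maximizers of~$c$
  over~$\hat Y^g$. Since $\U+Mg$ is again a box, this gives the
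  reductions. Applied to a single vector~$c$, it shows that faces are
  definable. For projections, there is nothing to prove.
\end{proof}

A binary relation is a \emph{wedge} if its convex hull has the form
\[
  \conv\bigl((\{a\}\times I)\cup(\{b\}\times I')\bigr)\;,
\]
where $a<b$ and where $I\ne I'$ are compact intervals that are not both
single points. The hull is thus a triangle or a non-rectangular
trapezoid, with all vertices on two vertical lines.

\begin{lemma}\label{lem:wedge}
  Over every non-separable language, some wedge is definable.
\end{lemma}

\begin{proof}
  Let~$Y$ be a non-separable solution set, choose $v,v',s,t,y$ as in
  Lemma~\ref{lem:edge}, and put $a=v_t$. We assume $v'_t>a$ and
  $y_s>v_s$; the other cases differ only in signs. By~$e_i$ we denote
  the $i$-th unit vector.

  We first restrict coordinate~$t$ so that it takes only two values on
  vertices. Write~$Y$ as a finite union of rational polytopes, and
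  let~$T$ be the finite set of $t$-coordinates of their vertices. Put
  $S^*=\{z_t\mid z\in Y\cap[v,v']\}$. Call $S\subseteq S^*$
  \emph{admissible} if it is definable, contains~$a$ and at least one
  other point, and is a union of closed intervals (possibly points)
  with endpoints in~$T$. The set~$S^*$ is admissible, because the face
  $Y\cap[v,v']$ is a union of faces of the given polytopes. Choose an
  admissible~$S$ whose maximum~$b$ is as small as possible, and let
  \[
    Y'=\{z\in Y\mid z_t\in S\}\;.
  \]
  This relation is definable, and it is again a union of polytopes
  whose vertices have their $t$-coordinates in~$T$.

  We claim that every vertex~$w$ of~$\conv Y'$ has $w_t\in\{a,b\}$.
  Suppose that $a<w_t<b$, and let~$w$ be the unique maximizer of a
  rational objective~$g$ over~$Y'$. Let~$\theta\ge0$ be minimal such
  that $g-\theta e_t$ has a maximizer with $t$-coordinate~$a$. Then
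  $\theta>0$. By minimality, some vertex with larger $t$-coordinate is
  also a maximizer, so~$\theta$ is rational. Every maximizer~$z$
  satisfies $\theta(z_t-w_t)\le g^\top(z-w)\le0$. Projecting this face
  to coordinate~$t$ thus gives an admissible set with maximum at most
  $w_t<b$, a contradiction.

  Let $P_a$ and~$P_b$ be the faces of~$\conv Y'$ on which
  coordinate~$t$ equals~$a$ and~$b$, respectively. Let~$v''$ be the
  point of $Y\cap[v,v']$ with $v''_t=b$, and note that $v''_s\ne v_s$.
  Choose a rational objective~$h$ whose maximizers over~$\conv Y$ form
  the edge $[v,v']$. Its unique maximizers over~$P_a$ and~$P_b$ are~$v$
  and~$v''$. Now increase~$\theta$ from zero until, for the first time,
  $h+\theta e_s$ has a further maximizer over~$P_a$ or over~$P_b$. This
  happens at some rational $\theta>0$, since $y\in P_a$ and $y_s>v_s$.
  Let $F_a\ni v$ and $F_b\ni v''$ be the two optimal faces at this
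  moment. Any other point of~$F_a$ is worse than~$v$ with respect
  to~$h$, so its $s$-coordinate is larger than~$v_s$. The same holds
  for~$F_b$ and~$v''$. The projections of~$F_a$ and~$F_b$ to
  coordinate~$s$ are therefore intervals with the distinct left
  endpoints~$v_s$ and~$v''_s$, and at least one of them is not a point.

  Add a multiple of~$e_t$ to $h+\theta e_s$ so that its maxima
  over~$P_a$ and~$P_b$ become equal. By the claim, the corresponding
  face of~$Y'$ has convex hull $\conv(F_a\cup F_b)$. Its projection to
  the coordinates $(t,s)$ is a wedge.
\end{proof}

We have no control over the interior of a wedge, and its two
coordinates may range over disjoint sets. Instead of composing wedges
into a formula, we therefore attach all of them to one variable. The
follower's decision on this variable then imposes a knapsack constraint
on the adversary, although the intervals are independent. We reduce
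from the following problem.

\medskip

(SSI) Given positive integers $q_1,\dots,q_k$, $N$, and $p\le k$, decide
whether some integer in $[N,N+2^p)$ is different from
$q(Z):=\sum_{j\in Z}q_j$ for all $Z\subseteq\{1,\dots,k\}$.

\medskip

\noindent
This \emph{subset sum interval problem} is
$\sigp2$-complete~\cite{ew}. The idea of letting the leader choose the
integer as a capacity is taken from the study of bilevel knapsack
problems in~\cite{cclw}.

\begin{theorem}\label{thm:hard}
  Over every non-separable language, \eqref{R}~is $\sigp2$-hard
  and~\eqref{A} is NP-hard.
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lem:define} and~\ref{lem:wedge}, we may use a
  wedge~$Q$ and its projection~$S$ to the first coordinate. One of the
  two intervals of~$Q$ has positive length and is not contained in the
  other. After an invertible affine substitution in each coordinate, we
  may thus assume that
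  \[
    \conv Q=\conv\bigl((\{0\}\times[0,1])\cup(\{1\}\times[\lambda,\mu])\bigr)
    \quad\text{with }0<\lambda\le\mu\;,
  \]
  so that $\{0,1\}\subseteq S\subseteq[0,1]$. No variable or equation
  below mixes the two coordinates. Undoing the substitution therefore
  only rescales coefficients and shifts the objectives by constants.

  Given an instance of SSI, let $\bar q=\sum_jq_j$,
  $N(x)=N+\sum_{i=1}^p2^{i-1}x_i$, and $\varepsilon=1/(4k(\mu+1))$. The
  follower has the constraints
  \[
    (t,s_j)\in Q\quad(j=1,\dots,k),\qquad
    t_i,\,t'_i,\,t''_i\in S\quad(i=1,\dots,p)\;,
  \]
  and $x_i$ activates the equations $t_i=t$ and $t'_i=t''_i$. The zero
  vector is always feasible. The follower maximizes
  \[
    \bigl(\bar q-N-\tfrac12\bigr)\,t+\sum_{j=1}^k c_js_j
    +\sum_{i=1}^p\bigl(2t''_i-t'_i-2^{i-1}t_i\bigr)\;,
    \qquad c_j\in[-q_j/\lambda,\,\varepsilon]\;.
  \]
  Every optimal response has $t'_i=x_i$. Up to a constant, we can hence
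  choose the leader's objective to be
  \[
    N(x)-\sum_{j=1}^kq_js_j+\mu\bar q\,t\;.
  \]
  After eliminating the active equations, $t$~has the follower's
  coefficient $\bar q-N(x)-\frac12$, and it suffices to consider the
  variables $(t,s)$. Their feasible set lies in the convex hull of the
  boxes $\{0\}\times[0,1]^k$ and $\{1\}\times[\lambda,\mu]^k$ and
  contains all corners of these boxes. So we may assume $t\in\{0,1\}$.
  The follower's best value with $t=1$ exceeds his best value with
  $t=0$ by
  \[
    G=\bar q-N(x)-\tfrac12+\sum_{j\notin Z}\lambda c_j+\sum_{j\in Z}(\mu-1)c_j\;,
    \qquad\text{where }Z=\{j\mid c_j\ge0\}\;.
  \]
  The last sum has absolute value at most~$\frac14$.

  Suppose that $N(x)=q(Z)$ for some~$Z$. The adversary can choose
  $c_j=\varepsilon$ for $j\in Z$ and $c_j=-q_j/\lambda$ otherwise. Then
  $G\le-\frac14$, so the follower sets $t=0$ and takes~$s$ to be the
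  incidence vector of~$Z$. The leader receives~$0$.

  Suppose now that $N(x)$ is not a subset sum, and let~$c$ be
  arbitrary. If the response has $t=1$, the leader receives at least
  $N(x)\ge1$. If it has $t=0$, then
  $0\ge G\ge q(Z)-N(x)-\frac34$. By integrality, $q(Z)\le N(x)$, and
  hence $q(Z)\le N(x)-1$. Moreover, $s_j=0$ for $j\notin Z$ and
  $s_j\le1$ for $j\in Z$. The leader again receives at least~$1$.

  The value of~\eqref{R} is thus at least~$1$ exactly for the
  yes-instances of SSI. With $p=0$, the same construction reduces the
  subset sum problem to~\eqref{A}.
\end{proof}

\section{Linear languages}

When the follower solves a linear program, separability can be read off
the individual constraints, and the lower bound does not need large
numbers.

\begin{theorem}\label{thm:linear}
  Let~$\Gamma$ be a linear language. If every polytope in~$\Gamma$ is,
  up to the order of coordinates, a Cartesian product of points and
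  line segments, then~$\Gamma$ is separable, \eqref{A}~is solvable in
  polynomial time, and~\eqref{R} is NP-easy. Otherwise, $\Gamma$~is not
  separable, \eqref{A}~is strongly NP-complete, and~\eqref{R} is
  strongly $\sigp2$-complete.
\end{theorem}

\begin{proof}
  In the first case, every $\Gamma$-system consists of bounds and of
  equations $y_j=\alpha y_i+\beta$ with $\alpha\ne0$. In each connected
  component of the graph of these equations, any variable determines
  all others. The feasible set of the component is a point or a segment
  and can be computed efficiently. So~$\Gamma$ is separable and
  Lemma~\ref{lem:upper}(b) applies.

  Conversely, a factor~$P_B$ of a separable polytope has at most two
  vertices. Indeed, by~(S2), three vertices would have distinct values
  in any given coordinate, and the segment between the outer two would
  contain a second point with the value of the middle one. In the
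  second case, $\Gamma$~is therefore not separable. By
  Lemma~\ref{lem:upper}(a), it remains to prove strong hardness.

  Lemma~\ref{lem:wedge} provides a wedge~$Q$, which is now convex. Its
  upper or its lower edge is the graph of an injective affine
  map~$\sigma$ on $[a,b]$, and this edge is definable. Hence so is
  \[
    Q'=\{(t,t')\in[a,b]^2\mid(t,\sigma(t'))\in Q\}\;.
  \]
  This is a two-dimensional polygon having the diagonal of~$[a,b]^2$ as
  an edge. Exchanging the coordinates if necessary, we have $t\le t'$
  on~$Q'$. Let~$\alpha$ be the first coordinate of a vertex outside the
  diagonal. Then $\{\alpha\}$ is definable, and so is
  $\{t'\mid(\alpha,t')\in Q'\}=[\alpha,\beta]$, where $\beta>\alpha$.
  By convexity, $Q'\cap[\alpha,\beta]^2$ is the whole triangle
  $\alpha\le t\le t'\le\beta$. After rescaling, we may thus use the
  constraint $0\le t\le t'\le1$.

  It is $\sigp2$-complete to decide, for a formula~$f$ in 3-DNF,
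  whether some~$x$ satisfies $f(x,u)=1$ for all~$u$~\cite{stockmeyer}.
  The number of satisfied terms is a multilinear
  polynomial~$\varphi(x,u)$ of degree at most three with polynomially
  bounded coefficients. Let~$K$ exceed its number of monomials by one.
  We introduce the following follower's variables in~$[0,1]$:
  \begin{itemize}
  \item a variable~$r$ with coefficient $(p+1)K$;
  \item variables $\xi_1,\dots,\xi_p$ with coefficient~$-K$,
    where~$x_i$ activates $\xi_i=r$;
  \item variables~$u_j$ with coefficients in $[-K,K]$;
  \item for each non-constant monomial of~$\varphi(\xi,u)$, a variable
    with coefficient~$1$ that is bounded from above by each factor of
    the monomial.
  \end{itemize}
  The constraints are totally unimodular, so all vertices are binary.
  In an optimal vertex, we have $r=1$ and $\xi=x$, and each monomial
  variable equals its monomial. The adversary can enforce any~$u$ by
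  choosing coefficients~$\pm K$. With the linearization of~$\varphi$ as
  the leader's objective, the value of~\eqref{R} is
  $\max_x\min_u\varphi(x,u)$, which is positive exactly for
  yes-instances. For $p=0$, the value of~\eqref{A} is zero if and only
  if~$f$ is not a tautology.

  We finally check that the number~$M$ in Lemma~\ref{lem:define} can be
  polynomially bounded here. For a solution of the system defining the
  triangle, call the amount by which it misses the maximum of the
  defining objective its \emph{deficit}. There is a constant~$\kappa$
  such that $t\le t'$ and the bounds $t,t'\in[0,1]$ are violated by at
  most~$\kappa$ times the deficit, since it suffices to ensure this at
  the vertices. Consider a point of~$\hat Y$ with total
  deficit~$\eta>0$. Replace each original variable by the largest value
  among itself and the variables preceding it along chains of order
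  constraints and active equations, and truncate the result to~$[0,1]$.
  No variable changes by more than $2\kappa\eta$. The new point
  satisfies all order constraints and equations, so it extends to a
  point of deficit zero. Any $M>2\kappa\max_{c\in\U}\|c\|_1$ makes this
  a strict improvement for the follower.
\end{proof}

\section{Finite-domain languages}

Let~$\Gamma$ now have a finite domain~$D$. A map $f\colon D^m\to D$
\emph{preserves} a relation if applying~$f$ coordinatewise to any~$m$
of its points gives a point of the relation. It is a
\emph{polymorphism} of a set of relations if it preserves all of them.
We regard the set~$\Pol_m$ of $m$-ary polymorphisms of~$\Gamma$ as a
subset of~$\R^{D^m}$. It contains the projections
$\pi_i(a_1,\dots,a_m)=a_i$. As observed in~\cite{jcg}, it is the
solution set of a $\Gamma$-system, with one constraint for each choice
of~$m$ points from a relation. This leads to a finite test for
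separability.

\begin{lemma}\label{lem:test}
  A finite-domain language is separable if and only if the single
  relation~$\Pol_3$ is separable.
\end{lemma}

\begin{proof}
  Necessity is clear. Suppose that~$\Pol_3$ is separable but some
  solution set~$Y$ is not, and choose $v,v',s,t,y$ as in
  Lemma~\ref{lem:edge}. Put $\psi(i)=(v_i,v'_i,y_i)$; note that
  $\psi(s)\ne\psi(t)$. The linear map $f\mapsto f\circ\psi$
  sends~$\Pol_3$ into~$Y$, and it sends $\pi_1,\pi_2,\pi_3$ to
  $v,v',y$. The preimage of the edge $[v,v']$ is a face~$F$
  of~$\conv\Pol_3$. Its projection to the coordinates
  $(\psi(s),\psi(t))$ is the segment from $(v_s,v_t)$ to $(v'_s,v'_t)$,
  which is not parallel to an axis. Faces of products are products,
  so~$\psi(s)$ and~$\psi(t)$ lie in the same block. Some vertex of~$F$
  projects to $(v_s,v_t)$. The point~$\pi_3$ agrees with this vertex in
  coordinate~$\psi(t)$ but not in~$\psi(s)$, contradicting~(S2).
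\end{proof}

For a separable language, every factor~$P_B$ has at most~$|D|$
vertices. Finding the factors takes some work, because points in the
interior of the convex hull can become vertices when constraints are
added. We show that the propagation method known as singleton arc
consistency~\cite{db,cdg} suffices.

\begin{theorem}\label{thm:algorithm}
  Over every separable finite-domain language, \eqref{F} and~\eqref{A}
  are solvable in polynomial time and~\eqref{R} is NP-easy.
\end{theorem}

\begin{proof}
  We verify the hypothesis of Lemma~\ref{lem:upper}(b). Merge variables
  joined by equations, and regard each constraint as a relation on its
  distinct variables. Call a set \emph{primitive} if it is a projection
  of the solution set of a $\Gamma$-system. For each variable~$i$, we
  maintain a primitive set $S_i\subseteq D$ containing all its feasible
  values, starting with $S_i=D$.

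  \emph{Propagation} repeatedly takes a constraint~$C$ and one of its
  variables~$j$ and replaces~$S_j$ by the projection of
  $C\cap\prod_kS_k$ to~$j$, until no such step changes anything. To
  \emph{test} a variable~$i$, we run propagation for each $a\in S_i$ on
  a copy of the sets in which~$S_i$ is replaced by~$\{a\}$. We then
  delete from~$S_i$ all~$a$ for which some set became empty. We test
  variables until no more values can be deleted, which takes polynomial
  time.

  A test keeps~$S_i$ primitive. To see this, use the same sufficiently
  long sequence of steps for all~$a$, and let~$T_j$ consist of the
  pairs $(a,b)$ such that~$b$ lies in the $j$-th set of the run
  for~$a$. Initially, $T_j$ is $S_i\times S_j$ or, for $j=i$, the
  diagonal of~$S_i^2$. Each step forms a conjunction and a projection,
  so all~$T_j$ stay primitive. The new~$S_i$ is the intersection of
  their first projections.

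  From now on, consider the final sets~$S_i$. They are non-empty, and
  for each constraint~$C$, the set $C\cap\prod_kS_k$ projects
  onto~$S_i$ for each of its variables~$i$. Let~$E_i$ be the set of all
  values~$z_t$, where~$z$ is a vertex of the convex hull of the
  solution set of any $\Gamma$-system whose projection to the
  coordinate~$t$ is exactly~$S_i$. Choose one such system for each
  $a\in E_i$ and identify their variables~$t$. In the resulting
  system~$G_i$, the variable~$t$ still ranges over~$S_i$, and for each
  $a\in E_i$ there is an objective all of whose maximizers have $t=a$.

  For a constraint~$C$, let~$\hat C$ be the system obtained by
  attaching a copy of~$G_i$ to each variable~$i$ of~$C$. Its solution
  set is separable and projects onto~$S_i$. By construction, the values
  of~$i$ on the vertices of its convex hull are exactly those in~$E_i$.
  Say that two variables of~$C$ are \emph{linked by~$C$} if they lie in
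  the same block. Then (S1) and~(S2) give the following.
  \begin{itemize}
  \item[(i)] If $i$ and~$j$ are linked by~$C$, there is a bijection
    $\sigma\colon E_i\to E_j$ such that every $z\in C\cap\prod_kS_k$
    with $z_i\in E_i$ has $z_j=\sigma(z_i)$.
  \item[(ii)] Every assignment of values $z_i\in E_i$ to the variables
    of~$C$ that respects these bijections extends to a vertex, and
    hence satisfies~$C$.
  \end{itemize}
  The sets~$E_i$, the links, and the bijections depend only on the
  relation~$C$ and on subsets of~$D$. As~$\Gamma$ is fixed, they can be
  stored in a table of constant size.

  Let~$B$ be a connected component of the graph of all links, and fix
  $i\in B$. For $a\in E_i$, propagation from $S_i=\{a\}$ produces no
  empty set. By~(i), it leaves a single value from~$E_j$ for each
  $j\in B$, and these values respect all bijections. Let~$W_B$ be the
  set of the at most~$|D|$ assignments obtained in this way. By~(ii),
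  we have $\prod_BW_B\subseteq Y$.

  It remains to show that $y_B\in\conv W_B$ for all $y\in Y$. Choose a
  spanning tree of~$B$. Form a system from~$G_i$ and, for each tree
  edge, a copy of the system~$\hat C$ that links its two endpoints; all
  other variables of this copy are fresh. The vector~$y_B$ extends to a
  solution of this system. Moreover, each value in~$S_i$ can be
  extended along the tree, so the projection to~$i$ is exactly~$S_i$.
  By the definition of~$E_i$, every vertex~$z$ of the convex hull has
  $z_i\in E_i$, and then $z_B\in W_B$ by~(i). Thus
  $y_B\in\conv W_B$, and we obtain $\conv Y=\prod_B\conv W_B$.
\end{proof}

To find the exact complexity of the remaining languages, we use three
known results. A map $f\colon D^m\to D$ with $m\ge2$ is \emph{cyclic}
if $f(a_1,\dots,a_m)=f(a_2,\dots,a_m,a_1)$ for all arguments.
Let~$\Delta$ be any set of relations on~$D$.
\begin{itemize}
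\item[(K1)] Every relation preserved by all polymorphisms of~$\Delta$
  arises from~$\Delta$ and equations by conjunction and
  projection~\cite{geiger}.
\item[(K2)] If~$\Delta$ contains all singletons~$\{a\}$ and has no
  cyclic polymorphism, then there are disjoint non-empty sets
  $D_0,D_1\subseteq D$ with the following property: for each
  polymorphism~$f$ there is an index~$i$ such that, for all arguments
  in $D_0\cup D_1$, the value $f(a_1,\dots,a_m)$ lies in the same set
  as~$a_i$~\cite{bj,bk}.
\item[(K3)] Let~$\Gamma$ contain all singletons. If, for some~$m\ge2$,
  the vector $\bar\pi=\frac1m(\pi_1+\dots+\pi_m)$ is a convex
  combination of cyclic polymorphisms of~$\Gamma$, then~\eqref{F} is
  solvable in polynomial time.
\end{itemize}
In the terminology of~\cite{kkr}, the combination in~(K3) is a cyclic
fractional polymorphism of~$\Gamma$ and of all linear unary cost
functions. It is shown there that the basic LP relaxation is then exact
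once each variable is restricted to its feasible values. These values
can be computed in polynomial time by~\cite{bulatov,zhuk}.

\begin{theorem}\label{thm:finite}
  For every non-separable finite-domain language, one of the following
  holds:
  \begin{itemize}
  \item[(a)] \eqref{F} is solvable in polynomial time, \eqref{A}~is
    NP-complete, and~\eqref{R} is $\sigp2$-complete;
  \item[(b)] \eqref{F} is NP-hard, \eqref{A}~is $\sigp2$-complete,
    and~\eqref{R} is $\sigp3$-complete.
  \end{itemize}
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:hard} and Lemma~\ref{lem:upper}(a), it suffices
  to show that, for any finite-domain language, either~\eqref{F} is
  tractable or the hardness claims of~(b) hold. Delete from~$D$ all
  values that occur in no vertex of the convex hull of any solution
  set, and restrict the relations accordingly. This changes no convex
  hull, and hence none of our problems. Now every singleton is
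  definable, so by Lemma~\ref{lem:define} we may add all singletons
  to~$\Gamma$. Let~$\Delta$ be the set of all definable relations.

  Assume first that~$\Delta$ has a cyclic polymorphism~$g$, of
  arity~$m$. Let~$F$ be the smallest face of~$\conv\Pol_m$
  containing~$\bar\pi$. The relation $F\cap\Pol_m$ is definable and
  contains all~$\pi_i$, so it contains $g(\pi_1,\dots,\pi_m)=g$.
  As~$\bar\pi$ lies in the relative interior of~$F$, there is a
  probability distribution~$\omega$ on~$\Pol_m$ with mean~$\bar\pi$ and
  $\omega(g)>0$. We continue with an averaging argument as
  in~\cite{ko}. Among all distributions with mean~$\bar\pi$, take one
  that gives the largest probability to cyclic polymorphisms, and
  draw~$f$ from it. Let $f_1,\dots,f_m$ arise from~$f$ by the
  successive cyclic shifts of the arguments. If~$f$ is not cyclic,
  replace it by $h(f_1,\dots,f_m)$, with~$h$ drawn from~$\omega$.
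  Given~$f$, the outcome has mean $\frac1m\sum_if_i$ in both cases, so
  the overall mean is still~$\bar\pi$. For $h=g$, the outcome is
  cyclic. By maximality, $f$~was already cyclic with probability one,
  and (K3) applies.

  Otherwise, take $D_0,D_1$ from~(K2), numbered such that
  $m_0:=\max D_0<m_1:=\max D_1$. For a relation
  $Q\subseteq\{0,1\}^k$, its \emph{lift}
  $\bigcup_{b\in Q}D_{b_1}\times\dots\times D_{b_k}$ is preserved by
  all polymorphisms of~$\Delta$. It is definable by~(K1) and
  Lemma~\ref{lem:define}. This allows us to simulate any instance over
  a fixed Boolean language. Lift its constraints, and give each
  variable a partner that must lie in the other one of the sets
  $D_0,D_1$. Add the same large number to all follower's coefficients,
  including those of the partners, so that they are positive
  throughout~$\U$. Replacing each entry by the maximum of its set
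  preserves feasibility, so optimal responses only use the values~$m_0$
  and~$m_1$. On such points, the added terms are constant. The optimal
  responses thus correspond to those of the Boolean instance under the
  increasing affine map $0\mapsto m_0$, $1\mapsto m_1$.

  For Boolean followers, we adapt the construction
  of~\cite[Remark~2]{bhh}. Deciding whether
  $\exists x\,\forall u\,\exists z\colon f(x,u,z)=1$ for a formula~$f$
  is $\sigp3$-complete~\cite{stockmeyer}. The follower has variables
  $\xi,u,z$, and gate constraints that compute $o=f(\xi,u,z)$. The
  variable~$x_i$ activates an equation between~$\xi_i$ and a variable
  fixed to~$1$. The follower maximizes $o-2\sum_i\xi_i+\sum_jc_ju_j$
  with $c_j\in[-2,2]$, and the leader receives~$o$. Every optimal
  response has $\xi=x$ and $o=\max_zf(x,u,z)$, and the adversary can
  enforce any~$u$. So~\eqref{R} has value
  $\max_x\min_u\max_zf(x,u,z)$. Omitting~$x$, or both~$x$ and~$u$,
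  gives the claims for~\eqref{A} and~\eqref{F}.
\end{proof}

\begin{remark}
  The NP-easiness in Theorems~\ref{thm:linear} and~\ref{thm:algorithm}
  is tight as soon as some relation has two points, even without
  uncertainty. After rescaling, we then have a definable set~$S$ with
  $\{0,1\}\subseteq S\subseteq[0,1]$. Given a graph $(V,E)$, introduce
  a variable in~$S$ with follower's coefficient~$-1$ for each vertex
  and each edge, and a variable $r\in S$ with coefficient $|V|+|E|+1$.
  For $i\in V$, let~$x_i$ equate~$r$ with the variables of~$i$ and of
  its incident edges. If the leader's coefficients are~$2$ on edges
  and~$-1$ on vertices, her optimal value is $2|E|$ minus the size of a
  minimum vertex cover.
\end{remark}

\section{Conclusion}

Under discrete uncertainty, the adversary's problem always reduces to
the follower's problem~\cite{bhh}. For linear and finite-domain
languages, we have shown that this remains true under interval
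uncertainty exactly when the language is separable, provided that the
polynomial hierarchy does not collapse. For every other such language,
both~\eqref{A} and~\eqref{R} are complete for the level above the upper
bound that holds under discrete uncertainty. The gap discovered
in~\cite{bhh} thus does not depend on the particular constraints used
there. For a linear follower, any polygon other than an axis-parallel
rectangle already produces it.

Two questions remain open. Theorem~\ref{thm:hard} covers languages that
mix continuous and discrete choices, but we do not know whether
separability makes~\eqref{A} tractable for all of them. Moreover, its
proof uses large numbers, and we have not determined which
finite-domain languages lead to hardness in the strong sense.

\end{document}
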